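\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}

\title{Averaging is Enough:\\ Short Proofs of the Learning and Regret Guarantees\\ for Active Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Parashar, Zhou and Fan gave a posterior error bound and a cumulative regret bound for active inference under one condition, sufficient curiosity. We give short, self-contained proofs of both by averaging under the agent's own model. The error bound follows because the posterior averages to the prior. The regret bound follows from one exponential moment averaged over rounds. This replaces the confidence intervals of the original proof and saves a factor $\sqrt{\log T}$ in the deviation term at a fixed horizon. One correction is unavoidable: the original regret proof omits the observation noise from the predictive distribution, and with the noise included the printed bound can fail. We prove that bound for all Lipschitz regret functions under the original proof's convention, and for convex ones with the noise included. In the remaining case we prove it with one additional term, which we show to be necessary.
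\end{abstract}

\section{Introduction}

An agent that learns while it acts must decide how much performance to give up for information. Active inference (AIF) \citep{friston} makes this decision with a single objective. In the form proposed by \citet{pragmatic}, each query is scored by its information gain, weighted by a \textit{curiosity} coefficient, minus its expected cost.

\citet{source} analyzed this rule when curiosity exceeds an explicit threshold. Their Theorem~5.1 bounds the posterior mass on wrong hypotheses, and their Theorem~6.1 bounds cumulative regret under a Gaussian process (GP) prior. The regret proof adapts the confidence-interval method of \citet{srinivas}. It uses five lemmas, three of them imported, and passes through the exact mean of a folded normal variable and a nested decomposition of each round's regret. Later work studies the regret of AIF in Markov decision processes \citep{kandemir}, but we know of no other proof of these two theorems.

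Sufficient curiosity is a condition on an \textit{expected} cost, which suggests the following question:
\begin{quote}
Can both guarantees be obtained directly by taking expectations under the agent's own model?
\end{quote}
They can, and we make three contributions.

First, we prove the \textbf{posterior error bound} (Theorem~\ref{thm:learning}) in three displayed lines. The proof covers the last iterate, as the theorem asserts; the original argument produces only some iterate $t\le T$. It also shows that the assumptions force the prior itself to meet the target accuracy.

Second, we prove a \textbf{sharper regret bound} (Theorem~\ref{thm:regret}) using a single lemma about one normal variable, which we also prove. The step that shortens the argument is to center the regret at its own posterior mean. Curiosity controls that mean directly, and convexity of the exponential controls the deviations of all rounds together.

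Third, we give \textbf{two counterexamples} (Section~\ref{sec:examples}). Our statements specify the law under which the assumptions hold and account for observation noise. The examples show that neither qualification can be dropped.

The ingredients are classical. Charging expected cost to information and summing by the chain rule is the method of \citet{russo}, and the log-determinant estimates are those of \citet{srinivas}; \citet{source} use both as well. That the posterior of the truth rises on average is well known; see \citet{hart}. The convexity device for dependent sums is from \citet[Section~5]{hoeffding}. Our lemma is the one-dimensional Gaussian concentration inequality, proved by an elementary form of the covariance method of \citet{bgh}. What we add is the observation that, with these tools, \textbf{averaging is enough}.

\section{Preliminaries}

Throughout, $\D_t=((x_1,y_1),\dots,(x_t,y_t))$ is the history, the query $x_t\in\X$ is a measurable function of $\D_{t-1}$, and $s$ is the latent quantity of interest. We write $\Prob$ and $\E$ for the joint law in which the unknowns are drawn from the prior. The variable $Z$ is standard normal and independent of everything else.

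\subsection{Bayesian Optimization}\label{sec:bo}

\textbf{Surrogate model.} Let $f\sim\mathcal{GP}(0,k)$ with $k\le1$. Observations are $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of $(f,s)$. Given $\D_{t-1}$, the value $f(x)$ is normal, with mean denoted $\mu_{t-1}(x)$ and variance
\begin{equation}\label{eq:variance}
\sigma_{t-1}^2(x)=k(x,x)-k_{t-1}(x)^{\top}(K_{t-1}+\sigma^2\Id)^{-1}k_{t-1}(x)\in[0,1],
\end{equation}
where $K_t=(k(x_i,x_j))_{i,j\le t}$ and $k_t(x)=(k(x_i,x))_{i\le t}$.

\textbf{Maximum information gain.} The most information that $T$ queries, possibly repeated, can carry about $f$ is
\[
\rho_T=\sup_{x_1,\dots,x_T\in\X}\tfrac12\log\det(\Id+\sigma^{-2}K_T).
\]

\subsection{Bayesian Experimental Design}

Let $I_t(x)=I(s;(x,y)\mid\D_{t-1})$ be the mutual information, under the current posterior, between $s$ and the outcome of query $x$. For discrete $s$, write $q_t$ for the posterior given $\D_t$ and $H_0$ for the entropy of $q_0$. Since $I_t(x_t)$ is the expected decrease of posterior entropy in round $t$, telescoping gives
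\begin{equation}\label{eq:chain}
\sum_{t=1}^T\E[I_t(x_t)]\le H_0.
\end{equation}

\section{Sufficient Curiosity Ties Cost to Information}

The agent has an energy function $h_t\ge0$ and a curiosity coefficient $\beta_t\ge0$, both of which may depend on $\D_{t-1}$. Put $U_t(x)=\E_{p(y\mid x,\D_{t-1})}[h_t(y)]$ and $\bar\beta_T=\max_{t\le T}\beta_t$. The AIF policy selects
\begin{equation}\label{eq:policy}
x_t\in\arg\max_{x\in\X}\{\beta_tI_t(x)-U_t(x)\},
\end{equation}
and curiosity is \textit{sufficient} when
\begin{equation}\label{eq:curiosity}
\beta_t\ge\min_{x\in\X}\frac{U_t(x)}{I_t(x)}.
\end{equation}
Condition \eqref{eq:curiosity} says that some query has a nonnegative score. The maximizer then has one too, so
\begin{equation}\label{eq:key}
U_t(x_t)\le\beta_tI_t(x_t).
\end{equation}
This is also the first step of \citet{source}. We use no other property of the policy.

\section{Performance Measures in Learning and Optimization}

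\begin{definition}[\textbf{Posterior Error}]
For a fixed true parameter $s^*$, let $w_t=1-q_{t-1}(s^*)$. We write $\Prob_*$ and $\E_*$ for the law of the data generated by $s^*$.
\end{definition}

\begin{definition}[\textbf{Cumulative Regret}]
For a regret function $r:\mathbb R\to\mathbb R_{\ge0}$, let $R_T=\sum_{t=1}^Tr(f(x_t))$.
\end{definition}

In the GP setting, \citet{source} use two different distributions in the role of $p(y\mid x,\D_{t-1})$. Both have the form
\begin{equation}\label{eq:predictive}
\mathcal N\big(\mu_{t-1}(x),\ \sigma_{t-1}^2(x)+\tau^2\big).
\end{equation}
The likelihood in their theorem gives $\tau=\sigma$, whereas the proof of their Lemma~B.5 computes with $\tau=0$. We treat both at once by defining $U_t$ through \eqref{eq:predictive}. In either case, the data and the information gain involve noise of variance $\sigma^2$.

\begin{definition}[\textbf{Smoothing Gap}]
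The largest amount of regret that averaging over noise can hide is
\[
\kappa=\sup_{u\in\mathbb R}\big(r(u)-\E[r(u+\tau Z)]\big)_+.
\]
\end{definition}

Clearly $\kappa=0$ if $\tau=0$. By Jensen's inequality, $\kappa=0$ also if $r$ is convex. For any $L$-Lipschitz $r$, we have $\kappa\le L\tau\,\E|Z|=L\tau\sqrt{2/\pi}$.

\section{Self-Consistent Learning}

We begin with Theorem~5.1 of \citet{source}. Its statement does not name the law behind the expected error, so we bound the error under both $\Prob$ and $\Prob_*$.

\begin{theorem}[\textbf{Posterior Error in AIF}]\label{thm:learning}
Let $s$ be discrete, let the queries follow \eqref{eq:policy}, and put
\[
\Delta_s(x_t)=\E_{p(y\mid x_t,s)}[h_t(y)]-\E_{p(y\mid x_t,s^*)}[h_t(y)].
\]
Assume that, $\Prob$-almost surely, the following hold for $t\le T$:
\begin{itemize}
\item[(i)] \textbf{Finite prior entropy.} $H_0<\infty$.
\item[(ii)] \textbf{Observational distinguishability.} $\sum_{s\ne s^*}\Delta_s(x_t)q_{t-1}(s)\ge A_tw_t$, with $\underline A_T=\min_{t\le T}A_t>0$.
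\item[(iii)] \textbf{Sufficient curiosity.} $\beta_t$ satisfies \eqref{eq:curiosity}.
\end{itemize}
If $\epsilon>0$ and
\begin{equation}\label{eq:horizon}
T\ge\frac{\bar\beta_TH_0}{\underline A_T\,\epsilon}
\end{equation}
(almost surely, if the right side depends on the data), then
\[
\E_*[w_T]\le\E[w_T]=w_1\le\epsilon.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:learning} gives the proof.
\end{proof}

\subsection{Interpretation of Assumptions}

These are the original assumptions; positivity of $\underline A_T$ is implicit in \eqref{eq:horizon}. They are imposed under $\Prob$ because that is the law for which \eqref{eq:chain}, on which the original proof also rests, is valid. If all the likelihoods $p(\cdot\mid x,s)$ have the same null sets, as Gaussian likelihoods and Poisson likelihoods with positive rates do, it is equivalent to impose them under $\Prob_*$. In general, imposing them only under $\Prob_*$ is not enough (Section~\ref{sec:discrete}).

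One could also take $s^*$ to be the random draw from the prior, with the assumptions holding almost surely. The bound $\E[w_T]\le\epsilon$ is then immediate. Given $\D_{t-1}$, the left side of (ii) averages to zero over $s^*\sim q_{t-1}$, which forces $w_t=0$ almost surely.

\subsection{Interpretation of Convergence Rate}

The theorem gives $w_1\le\epsilon$, so the target accuracy already holds before the first query. For deterministic $\beta_t,A_t$ and $H_0>0$, this says that (i)--(iii) imply
\[
\bar\beta_T/\underline A_T\ge T\,(1-q_0(s^*))/H_0.
\]
Hence \eqref{eq:horizon} is a valid sufficient condition, but it does not provide a $1/T$ rate or a stopping rule.

\section{No-Regret Optimization}

We now turn to Theorem~6.1 of \citet{source}. Their bound is \eqref{eq:original} below.

\begin{theorem}[\textbf{Cumulative Regret in AIF}]\label{thm:regret}
In the model of Section~\ref{sec:bo}, let the queries follow \eqref{eq:policy}, with $U_t$ defined through \eqref{eq:predictive}. Assume that, for every $t$:
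\begin{itemize}
\item[(i)] \textbf{Smoothness of task.} $r$ is $L$-Lipschitz.
\item[(ii)] \textbf{Heuristic alignment.} $|r(y)-h_t(y)|\le B_t$ for all $y$.
\item[(iii)] \textbf{Sufficient curiosity.} $\beta_t$ satisfies \eqref{eq:curiosity}.
\end{itemize}
Let $C=2/\log(1+\sigma^{-2})$ and $\delta\in(0,1)$. For each $T$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R_T\le\bar\beta_T\rho_T+L\sqrt{2\log(1/\delta)}\,\sqrt{CT\rho_T}+\sum_{t=1}^TB_t+\kappa T.
\end{equation}
In particular, suppose that $\tau=0$ or that $r$ is convex. Let $m_t>0$ satisfy $\sum_{t\ge1}m_t^{-1}=1$, and put $\zeta_T=2\log(m_T/\delta)$. Then, with probability at least $1-\delta$, for all $T$ simultaneously,
\begin{equation}\label{eq:original}
R_T\le\bar\beta_T\rho_T+L\big(\zeta_T^{1/2}+\sqrt{2/\pi}\big)\sqrt{CT\rho_T}+\sum_{t=1}^TB_t,
\end{equation}
even with the summand $\sqrt{2/\pi}$ deleted.
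\end{theorem}
\begin{proof}
Appendix~\ref{app:regret} gives the proof.
\end{proof}

\subsection{Interpretation of Assumptions}

The three assumptions are unchanged, and their roles separate. Conditions (ii) and (iii) bound the posterior mean of each round's regret. Condition (i) bounds the deviations from these means, for any policy whatsoever. The original proof also uses that $\zeta_t$ is nondecreasing, which its theorem does not assume. Our proof does not need this.

\subsection{Interpretation of Cumulative Regret Bound}

A nondecreasing sequence $m_t$ has $m_T\ge T$, and so $\zeta_T\ge2\log(T/\delta)$. This logarithm of $T$ pays for a confidence interval in every round. It is absent from \eqref{eq:new}, because we only ever bound the sum of the deviations.

\subsection{Practical Implications}

Sublinear regret follows from these bounds only if $\bar\beta_T\rho_T=o(T)$, and the choice of $\tau$ matters here. By \eqref{eq:key} and \eqref{eq:info} below, $\bar\beta_T\rho_T\ge\sum_{t\le T}U_t(x_t)$. For $\tau=\sigma$ and $h_t(y)=|y-y^*|$, each summand is at least $\sigma\sqrt{2/\pi}$, so both bounds are at least linear in $T$. Taking $\tau=0$ removes this particular obstruction.

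\section{Examples on the Scope of the Theorems}\label{sec:examples}

Both examples have a single available query, so the policy is forced.

\subsection{Three Hypotheses}\label{sec:discrete}

The bound $\E_*[w_T]\le\epsilon$ can fail if the assumptions of Theorem~\ref{thm:learning} hold only $\Prob_*$-almost surely. Give $(s^*,s',s'')$ the prior $(a,a,1-2a)$. Under $s^*$ the outcome is always $0$, and under $s''$ it is always $2$. Under $s'$ it is $1$ with probability $1/10$ and $0$ otherwise. Set $h_t(0)=0$, $h_t(1)=10$ and $h_t(2)=1$. Then $\Delta_{s'}=\Delta_{s''}=1$, so we may take $A_t=1$, and $U_t=w_t\le1$.

Let $\beta_t=1/I_t$, with $I_t$ evaluated on the all-zero history. This is the only history under $\Prob_*$, and \eqref{eq:curiosity} holds along it. The first outcome reveals whether $s=s''$, so $H_0-2a\log2\le I_1\le H_0$. As $a\to0$ we have $H_0\to0$ and $a/H_0\to0$, while $I_2$ and $I_3$ are positive and independent of $a$. Therefore $\bar\beta_3H_0\to1$, and \eqref{eq:horizon} holds for $T=3$, $\epsilon=2/5$ and small $a$. Yet $\E_*[w_3]=81/181>2/5$.

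\subsection{One-Point GP Bandit}

For $\tau=\sigma$ and nonconvex $r$, the bound \eqref{eq:original} can fail. Let $k\equiv\eta^2$ with $0<\eta\le1$, and take
\[
s=f\sim\mathcal N(0,\eta^2),\qquad \tau^2=\sigma^2=3,\qquad h_t(y)=r(y)=e^{-y^2/2},\qquad L=1,\qquad B_t=0.
\]
Here $\E[r(u+\tau Z)]=\frac12e^{-u^2/8}$, which lies between $\frac12r(u)$ and $\frac12$. Hence $\kappa=\frac12$ and $U_t\le\frac12$. The information gains are the deterministic numbers
\[
I_t=\tfrac12\log\Big(1+\frac{\eta^2}{3+(t-1)\eta^2}\Big),\qquad\text{with}\quad\sum_{t=1}^TI_t=\rho_T,
\]
so $\beta_t=1/(2I_t)$ satisfies \eqref{eq:curiosity}.

Fix $T$, $\delta$ and $(m_t)$, and let $\eta\to0$. Each $I_t$ is asymptotic to $\eta^2/6$, so $\rho_T\to0$ and $\bar\beta_T\rho_T\to T/2$. The right side of \eqref{eq:original} thus tends to $T/2$, whereas $R_T=Te^{-f^2/2}\to T$ in probability. So \eqref{eq:original} fails with probability tending to one. The limiting shortfall is exactly $\kappa T$, which shows that this term of \eqref{eq:new} cannot be replaced by $c\kappa T$ for any $c<1$.

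\section{Conclusion and Limitation}

Both guarantees follow by averaging from the inequality $U_t(x_t)\le\beta_tI_t(x_t)$. Learning needs the first two moments of the posterior, and optimization needs one exponential moment of the regret.

We have not proved \eqref{eq:original} for noisy predictions and arbitrary Lipschitz $r$, since it is false there; \eqref{eq:new} takes its place. The shorter proofs also do not make the assumptions easier to satisfy. In particular, a true rate of posterior contraction for AIF requires different assumptions.

\section*{Impact Statement}

This work is theoretical. It makes two existing guarantees easier to verify and identifies cases in which they should not be relied on.

\appendix

\section{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

\begin{proof}
Since $h_t\ge0$, we may drop the subtracted term in $\Delta_s$. Then (ii) and \eqref{eq:key} give
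\[
A_tw_t\le U_t(x_t)\le\beta_tI_t(x_t).
\]
If $H_0=0$, then $I_t(x_t)=0$, so $w_t=0$ and we are done. Otherwise \eqref{eq:horizon} gives $w_t\le(T\epsilon/H_0)I_t(x_t)$. The posterior averages to the prior, so $\E[w_t]=w_1$ for every $t$. By \eqref{eq:chain},
\[
\E[w_T]=w_1=\frac1T\sum_{t=1}^T\E[w_t]\le\frac{\epsilon}{H_0}\sum_{t=1}^T\E[I_t(x_t)]\le\epsilon.
\]
It remains to show $\E_*[w_T]\le w_1$. This is trivial if $q_0(s^*)=0$. Otherwise, by Bayes' rule and Jensen's inequality,
\[
\E_*[q_{T-1}(s^*)]=\frac{\E[q_{T-1}(s^*)^2]}{q_0(s^*)}\ge q_0(s^*).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{lemma}[Gaussian concentration on the line]\label{lem:gauss}
If $F:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz and $\E[F(Z)]=0$, then $M(\lambda):=\E[e^{\lambda F(Z)}]\le e^{\lambda^2\ell^2/2}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
Let $G(z)=\lambda\ell\int_0^ze^{\lambda F(u)}\,du$. Since $|(e^{\lambda F})'|\le G'$ almost everywhere,
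\[
\big(F(z)-F(z')\big)\big(e^{\lambda F(z)}-e^{\lambda F(z')}\big)\le\ell\,(z-z')\big(G(z)-G(z')\big).
\]
Average over independent standard normal $z,z'$, divide by two, and integrate by parts:
\[
M'(\lambda)=\E[F(Z)e^{\lambda F(Z)}]\le\ell\,\E[ZG(Z)]=\ell\,\E[G'(Z)]=\lambda\ell^2M(\lambda).
\]
These steps are valid because all the functions grow at most exponentially. Now integrate $(\log M)'\le\lambda\ell^2$ from $M(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\textbf{Information.} Let $v_t=\sigma_{t-1}^2(x_t)$ and $J_t=I(f(x_t);y_t\mid\D_{t-1})=\frac12\log(1+v_t/\sigma^2)$. Then
\begin{equation}\label{eq:info}
I_t(x_t)\le J_t,\qquad v_t\le CJ_t,\qquad \sum_{t=1}^TJ_t\le\rho_T.
\end{equation}
The first inequality is data processing: given $\D_{t-1}$, the outcome $y_t$ depends on $s$ only through $f(x_t)$. The second holds because the concave function $v\mapsto\log(1+v/\sigma^2)$ lies above its chord on $[0,1]$. For the third, \eqref{eq:variance} shows that $\sigma^2+v_t$ is the Schur complement of $K_{t-1}+\sigma^2\Id$ in $K_t+\sigma^2\Id$, so $\prod_{t\le T}(1+v_t/\sigma^2)=\det(\Id+\sigma^{-2}K_T)$.

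\medskip
\textbf{Means.} Let $\bar r_t=\E[r(f(x_t))\mid\D_{t-1}]$. Given $\D_{t-1}$, the variable $f(x_t)+\tau Z$ has the law \eqref{eq:predictive} at $x_t$. The definition of $\kappa$, assumption (ii) and \eqref{eq:key} therefore give
\[
\bar r_t\le U_t(x_t)+B_t+\kappa\le\beta_tI_t(x_t)+B_t+\kappa.
\]
Summing and using \eqref{eq:info},
\begin{equation}\label{eq:means}
\sum_{t=1}^T\bar r_t\le\bar\beta_T\rho_T+\sum_{t=1}^TB_t+\kappa T.
\end{equation}

\textbf{Deviations.} Let $W_t=r(f(x_t))-\bar r_t$ and $V=L^2C\rho_T$, so that $L^2\sum_{t\le T}v_t\le V$ by \eqref{eq:info}. If $V=0$, every $W_t$ vanishes and \eqref{eq:means} is already \eqref{eq:new}, so assume $V>0$. Given $\D_{t-1}$, the variable $W_t$ is a centered $L\sqrt{v_t}$-Lipschitz function of a standard normal. For any constant $\lambda>0$, convexity of the exponential and Lemma~\ref{lem:gauss}, applied conditionally on $\D_{t-1}$, give
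\[
\E\exp\Big(\frac{\lambda\sum_{t\le T}W_t-\lambda^2V/2}{T}\Big)
\le\frac1T\sum_{t=1}^T\E\exp\Big(\lambda W_t-\frac{\lambda^2L^2v_t}{2}\Big)\le1.
\]
Take $\lambda=\sqrt{2T\log(1/\delta)/V}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{t=1}^TW_t\le\frac{\lambda V}{2}+\frac{T\log(1/\delta)}{\lambda}=\sqrt{2TV\log(1/\delta)}.
\]
Adding \eqref{eq:means} proves \eqref{eq:new}.

Finally, if $\tau=0$ or $r$ is convex, then $\kappa=0$. Apply \eqref{eq:new} at each horizon $T$ with $\delta/m_T$ in place of $\delta$. The failure probabilities sum to at most $\delta$, which proves \eqref{eq:original} for all $T$, without the summand $\sqrt{2/\pi}$.
\end{proof}

\end{document}
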